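# Matching Finite-Time Bounds for Arbitrary Families of Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax regret of the $K$-armed bandit problem, for every family of configurations and every horizon $n$, up to a factor of order $K^4\log\log n$. The answer is the largest minimax risk of a nonsequential problem: observe $N_a$ rewards from each arm $a$, name one arm, and pay $N_a+1$ times its gap. Nothing is assumed about the distributions or the family, and the factor does not depend on them. For families of finite dimension we obtain an explicit formula in terms of Kullback-Leibler divergences, and show that some $K$ configurations are nearly as hard as the whole family. For finite families the loss in this last statement is independent of $n$. In general the factor $\log\log n$ cannot be improved, even with two arms and three possible rewards.

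**Key Words:** bandit, minimax, regret, finite time, structured family, hypothesis testing, iterated logarithm

## 1 Introduction

In a bandit problem a player repeatedly pulls one of $K$ arms and receives a reward drawn from the distribution of that arm. The list of the $K$ distributions, called the configuration, is only known to lie in a given family $S$. The basic question is how small the regret at time $n$ can be made, given $S$. Lai and Robbins [17] and Graves and Lai [15] answered it for a fixed configuration as $n\to\infty$. Kulkarni and Lugosi [16] posed it for finite $n$, in the minimax sense. They proved lower bounds for a family of two configurations, which are linear for small $n$ and logarithmic for large $n$. Their first theorem rests on asking whether one arm is pulled more than a prescribed number of times.

Sharper finite-time bounds have since been found for particular families (e.g., [5, 14, 18, 19]). For general families, Wagenmaker and Foster [21] approach the Graves-Lai bound up to additive terms that depend on the family. The closest general result on the minimax regret is the theory of the decision-estimation coefficient [6, 12, 13]. It applies to very large sets of arms, but its upper and lower bounds differ by powers of $\log n$ and by a measure of the size of the family, such as $\log|S|$. Thus it does not resolve logarithmic regret, and it may be far from tight for rich families, even with two arms.

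In this paper we show that the argument of [16] is essentially complete, once a number of pulls is prescribed for *every* arm. It then gives a lower bound in terms of an ordinary fixed-sample decision problem, and a single allocation rule matches this bound at all times, up to a factor $110K^4\log_2\log_2(4n)$ (Theorem 1). For families of finite dimension the bound becomes an explicit formula involving only $K$ configurations at a time (Theorems 2 and 3). In particular, with two arms it is enough to examine pairs, as in [16]. The formula describes which configuration-dependent regret bounds are achievable, and it shows that every semialgebraic problem with finitely many rewards has a rational minimax exponent. The dependence on $n$ is the best possible (Theorem 4). We do not determine the best dependence on $K$, so the results are most informative when there are few arms.

## 2 Formulation and Matching Bounds

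Let $K\ge2$. A configuration $\theta$ specifies distributions $P_{\theta,1},\dots,P_{\theta,K}$ on the real line and losses $\Delta_1(\theta),\dots,\Delta_K(\theta)\in[0,\infty)$. In the classical problem, $\Delta_a(\theta)$ is the difference between the largest mean and the mean of arm $a$. We never use this relation, so partial monitoring and problems with side observations are included.

We regard the rewards of each arm as an i.i.d. sequence drawn in advance, independently for different arms. An allocation rule chooses each arm on the basis of the rewards seen so far and, possibly, an independent randomization. If $T_a(n)$ is the number of pulls of arm $a$ up to time $n$, the regret and the minimax regret are

$$R_n(\theta)=\sum_{a=1}^K\Delta_a(\theta)E_\theta T_a(n),\qquad R_n^*=\inf_{\text{rules}}\ \sup_{\theta\in S}R_n(\theta).$$

Let $S_a=\{\theta\in S:\Delta_a(\theta)>0\}$. We assume that every $S_a$ is nonempty, since otherwise $R_n^*=0$. Put $\ell_n=\log_2\log_2(4n)$. Other logarithms are natural unless a base is shown, and $c,C$ denote positive universal constants.

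A *design* is a vector $N=(N_1,\dots,N_K)$ of nonnegative integers, and $|N|=\sum_bN_b$. A sample of design $N$ consists of $N_b$ rewards from each arm $b$. A *selector* for $N$ is a possibly randomized function $\psi$ of such a sample, with values in $\{1,\dots,K\}$. Introduce

$$c_a(N,\theta)=(N_a+1)\Delta_a(\theta),\qquad \Gamma_n=\max_{|N|<n}\ \inf_\psi\ \sup_{\theta\in S}E_\theta\,c_\psi(N,\theta).$$

This definition involves no adaptive sampling. For two arms with the classical losses, the inner problem is a test between two composite hypotheses, with weighted errors.

**Theorem 1** *For every family $S$ and every $n$,*

$$\Gamma_n\le R_n^*\le110\,K^4\ell_n\,\Gamma_n .$$

*The upper bound is achieved for all $n$ by one rule, which changes arms at most $K\log_2(2n)$ times up to time $n$.*

Next we make the bound explicit. A *tuple* is an element $(\theta_1,\dots,\theta_K)$ of $S_1\times\dots\times S_K$. Let $D$ denote the Kullback-Leibler divergence. For arbitrary distributions $Q=(Q_1,\dots,Q_K)$, which need not come from $S$, put

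$$I_N(Q,\theta)=\sum_{b=1}^KN_b\,D(Q_b\|P_{\theta,b}),$$

with $0\cdot\infty=0$. Define

$$G_n=\max_{|N|<n}\ \sup_{Q}\ \sup_{(\theta_1,\dots,\theta_K)}\ \min_{1\le a\le K}\ (N_a+1)\Delta_a(\theta_a)\,e^{-I_N(Q,\theta_a)}. \tag{1}$$

Let $R_n^{(K)}$ be the supremum of the minimax regrets of the subfamilies of $S$ with at most $K$ members.

Suppose that all distributions in $S$ have densities with respect to a common $\sigma$-finite measure, and write $f_\theta^N$ for the density of a sample of design $N$. We say that $S$ has *dimension at most $d$*, where $d\ge1$ is an integer, if for every $N$ the sets

$$\{x:f_\theta^N(x)\le w f_{\theta'}^N(x)\},\qquad \theta,\theta'\in S,\ w>0, \tag{2}$$

form a class of Vapnik-Chervonenkis dimension at most $d$. Such classes are familiar from density estimation [9].

If the arms come from exponential families with $s$ parameters in all, the sets (2) are half-spaces in the sufficient statistic. We may then take $d=s+1$, whatever constraints link the parameters. Similarly, if there are only $q$ possible rewards, we may take $d=Kq+1$. (To allow zero probabilities, replace $\log0$ by $-B^2$ for $\theta$ and by $-B$ for $\theta'$, with $B$ large.)

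**Theorem 2** *For every family and every $n$, we have $R_n^{(K)}\ge G_n/(eK^2)$. If $S$ has dimension at most $d$, then*

$$\frac{G_n}{eK^2}\le R_n^{(K)}\le R_n^*\le CK^4(\ell_n+d\log K)\,G_n .$$

For finite families there is a version in which the horizon does not enter the factor.

**Theorem 3** *If $S$ has $M\ge2$ members, then for every $n$,*

$$R_n^*\le33K^4(\log_2M)\,R_n^{(K)}.$$

*If in addition $K=2$, then $G_n/(4e)\le R_n^*\le C(\log M)\,G_n$.*

Thus, for two arms and two configurations, (1) is the minimax regret up to a universal constant, for all distributions and all $n$.

**Example.** Take two normal arms of unit variance, and let $S$ be any set of pairs of means. The best $Q$ in (1) is normal, with means on the segment joining $\theta_1$ and $\theta_2$. Hence

$$G_n=\sup_{N,\theta_1,\theta_2}\ \max_{0\le s\le1}\ \min\left\{c_1(N,\theta_1)e^{-s^2J},\ c_2(N,\theta_2)e^{-(1-s)^2J}\right\},$$

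where $J=\sum_bN_b(\theta_{1,b}-\theta_{2,b})^2/2$. In [16], both configurations have gap $\Delta$, and they differ only in the first arm, with divergence $I$. Then $G_n$ is of order $\Delta\min\{n,\,1+\log(2+nI)/I\}$, which recovers the known linear and logarithmic regimes.

The next theorem shows that the iterated logarithm is not an artifact of the proof. Let $U$ be uniform on $\{0,1/2,1\}$. For $0<\delta\le1/10$, let $U_\delta$ give these three points the probabilities

$$\tfrac13+\delta+\delta^2,\qquad \tfrac13-2\delta,\qquad \tfrac13+\delta-\delta^2 .$$

The mean of $U_\delta$ is $1/2-\delta^2$.

**Theorem 4** *Let $S$ consist of all configurations $(U_\delta,U)$ and $(U,U_\delta)$, with the classical losses. Then $\Gamma_n\le1/4$, $R_n^{(2)}\le1/4$ and $G_n\le e$ for all $n$, while*

$$R_n^*\ge c\log\log n$$

*for all large $n$. Moreover, there are subfamilies of arbitrarily large finite size $M$ whose minimax regret is at least $c\log M$ for all large $n$.*

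Since the losses are arbitrary, Theorem 2 also applies to guarantees that vary with the configuration.

**Corollary 1** *Let $S$ have dimension at most $d$, and let $B:S\to(0,\infty)$ be any function. Consider the following condition: for every design with $|N|<n$ and every $Q$, there is an arm $a$ such that*

$$\sum_{b=1}^KN_b\,D(Q_b\|P_{\theta,b})\ \ge\ \log\frac{(N_a+1)\Delta_a(\theta)}{B(\theta)}\qquad\text{for all }\theta\in S_a .$$

*If some rule has $R_n(\theta)\le B(\theta)/(eK^2)$ for all $\theta\in S$, then the condition holds. If the condition holds, then some rule has $R_n(\theta)\le CK^4(\ell_n+d\log K)B(\theta)$ for all $\theta\in S$.*

**Proof.** The condition says that $G_n\le1$ for the losses $\Delta_a(\theta)/B(\theta)$. Apply Theorem 2. □

**Remark.** This condition is a finite-time counterpart of the information constraints of [15, 17]. It involves no consistency assumption and no remainder term.

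**Corollary 2** *Suppose that the rewards lie in a finite set and the losses lie in $[0,1]$. Suppose also that $S$, viewed as a set of vectors of probabilities and losses, is semialgebraic. Then there are a rational $\alpha\in[0,1]$ and positive constants $c_S,C_S$ such that, for $n\ge2$,*

$$c_S\,n^\alpha\le R_n^*\le C_S\,n^\alpha\,\ell_n\log n .$$

*If $S$ is described by polynomials with rational coefficients, then $\alpha$ can be computed from the description.*

**Proof.** For a tuple, put $h_b=1-\sum_x\prod_aP_{\theta_a,b}(\{x\})^{1/K}$. For every distribution $Q_b$,

$$\sum_aD(Q_b\|P_{\theta_a,b})\ge-K\log(1-h_b), \tag{3}$$

with equality if $h_b<1$ and $Q_b$ is the normalized geometric mean of the $P_{\theta_a,b}$.

For real $y\ge1$, let $F(y)$ be the supremum of $\min_a(z_a+1)\Delta_a(\theta_a)$ over all tuples and all $z\in[0,\infty)^K$ with $\sum_bz_b\le y-1$ and $\sum_bz_bh_b\le1/2$. Then $0<G_1=F(1)\le F(y)\le y$. By the Tarski-Seidenberg theorem, $F$ is semialgebraic. A positive semialgebraic function is asymptotic to a constant times a rational power $y^\alpha$ (see [4]).

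Take a tuple and a vector $z$ that are feasible for $F(n)$, and let $N=\lfloor z\rfloor$. If $N_b\ge1$, then $h_b\le1/2$, so $-\log(1-h_b)\le2h_b$. The equality case of (3) gives a $Q$ with $I_N(Q,\theta_a)\le K$ for all $a$. Hence $G_n\ge e^{-K}F(n)/2$.

Conversely, take $N$, $Q$ and a tuple for which the minimum in (1) is at least $G_n/2$. Then each $I_N(Q,\theta_a)$ is at most $u=\log(2n/G_1)$, so $\sum_bN_bh_b\le u$ by (3). Since $2u>1$, the vector $z=N/(2u)$ is feasible, and it gives $F(n)\ge G_n/(4u)$.

The bounds now follow from Theorem 2. For each rational $\alpha$, the statement that $F(y)$ is of exact order $y^\alpha$ is decidable by quantifier elimination. So $\alpha$ can be found by enumeration. □

**Remark.** For finite partial monitoring games with unrestricted outcomes, only the exponents $0,1/2,2/3,1$ occur [2]. Here every rational $\alpha\in[0,1)$ occurs: take the family of Theorem 4, with loss $\delta^{2-2\alpha}$ in place of $\delta^2$.

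**Remark.** Three simple families show the role of the remaining parameters.

- If exactly one arm pays 0 and the others pay 1, any $K-1$ configurations have a common best arm. So subfamilies of size $K$ are needed in Theorems 2 and 3.
- If exactly one arm pays 1 and the others pay 0, then $\Gamma_n\le1$, while $R_n^*=(K-1)/2$ for $n\ge K$. So the best power of $K$ in Theorem 1 lies between 1 and 4.
- Suppose that either both arms are uniform on $2q$ symbols and only arm 2 has a loss, or both are uniform on the same unknown $q$ of these symbols and only arm 1 has a loss. Let that loss be 1. Every pair has minimax regret at most 2, but $\Gamma_n\ge c\sqrt q$ for large $n$, by the birthday bound. So Theorem 2, unlike Theorem 1, needs some restriction on the size of the family.

## 3 Lemmas on Selectors

We first pass from allocation rules to selectors. The next lemma extends the case distinction in the proof of Theorem 1 of [16].

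**Lemma 1** *Let $|N|<n$. Given an allocation rule, let $\psi$ be the first arm $a$ that the rule chooses for the $(N_a+1)$-st time. Then $\psi$ is a selector for $N$, and $T_\psi(n)\ge N_\psi+1$. In particular, $E_\theta c_\psi(N,\theta)\le R_n(\theta)$.*

**Proof.** Such a choice is made by time $|N|+1\le n$. Until it is made, the rule has seen at most $N_b$ rewards from each arm $b$. □

We now go in the opposite direction. Call a design *dyadic* if $N_b=2^{j_b}-1$ for integers $j_b\ge0$. Suppose that a selector $\psi_N$ is given for each dyadic design. The *doubling rule* starts from $N=0$. When its vector of pull counts is $N$, it computes $a=\psi_N$ from the rewards seen so far, and pulls arm $a$ another $N_a+1$ times. This leads to a new dyadic design. (Geometrically growing batches are used in a similar way in [1].)

For a dyadic design put $k(N)=\lceil2\sum_b\log_2(j_b+2)\rceil$. Then

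$$k(N)\ge2,\qquad \sum_N2^{-k(N)}\le\Big(\sum_{j\ge0}(j+2)^{-2}\Big)^K\le1,\qquad k(N)\le\tfrac52K\ell_n\ \text{ if }|N|<n. \tag{4}$$

Evaluate every $\psi_N$ on the first rewards of each arm, whether or not the rule visits $N$. For fixed $\theta$ and $n$, define

$$W_a=\max\{c_a(N,\theta):N\text{ dyadic},\ |N|<n,\ \psi_N=a\},$$

where the maximum of the empty set is zero.

**Lemma 2** *Let $\rho>0$. The doubling rule has $R_n(\theta)\le4K\rho$ if, for every $a$ with $\Delta_a(\theta)>0$, one of the following holds:*

*(a) $P_\theta\{W_a\ge x\}\le(\rho/x)^2$ for all $x\ge\rho$;*

*(b) $P_\theta\{\psi_N=a\}\le\big(\rho/(2c_a(N,\theta))\big)^{k(N)}$ for all dyadic $N$ with $|N|<n$.*

**Proof.** The last batch of arm $a$ begun by time $n$, if there is one, starts from a design with $|N|<n$ and $\psi_N=a$. It brings the count of arm $a$ to $2N_a+1$. Hence $\Delta_a(\theta)T_a(n)\le2W_a$. Condition (a) gives $E_\theta W_a\le2\rho$, and we sum over $a$.

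Condition (b) implies (a), because for $x\ge\rho$ the union bound and (4) give

$$P_\theta\{W_a\ge x\}\le\sum_N2^{-k(N)}(\rho/x)^{k(N)}\le(\rho/x)^2 .\qquad\square$$

Lemma 2 explains why no factor $\log n$ appears. Each arm is charged only for its last batch, and the number of designs enters only through its logarithm.

The next lemma connects selectors with formula (1). We use the standard fact (e.g., [14]) that if an event has probability $q>0$ under $Q$ and $p$ under $P$, then

$$D(Q\|P)\ge q\log(q/p)+(1-q)\log(1-q)\ge q\log(q/p)-q .$$

Consequently,

$$p\ge q\,e^{-1-D(Q\|P)/q}. \tag{5}$$

We also note that for every integer $L\ge1$,

$$c_a(\lfloor N/L\rfloor,\theta)\ge c_a(N,\theta)/L. \tag{6}$$

**Lemma 3** *Let $(\theta_1,\dots,\theta_K)$ be a tuple, and let $|N|<n$.*

*(a) For every $Q$ and every selector $\psi$ for $N'=\lfloor N/K\rfloor$, there is an arm $a$ with*

$$c_a(N',\theta_a)P_{\theta_a}\{\psi=a\}\ge\frac{c_a(N,\theta_a)\,e^{-I_N(Q,\theta_a)}}{eK^2}.$$

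*(b) With densities taken with respect to any measure dominating the tuple,*

$$\int\min_a\,c_a(N,\theta_a)f_{\theta_a}^N\ \le\ G_n .$$

**Proof.** (a) When the rewards are drawn from $Q$, some arm $a$ is selected with probability $q\ge1/K$. The divergence between the two laws of the sample is $I_{N'}(Q,\theta_a)\le I_N(Q,\theta_a)/K$. Apply (5) and (6).

(b) Call the integral $z$, and suppose that $z>0$. The integrand divided by $z$ is a probability density $g$. Since $g\le c_a(N,\theta_a)f_{\theta_a}^N/z$, we have

$$D(g\|f_{\theta_a}^N)\le\log\big(c_a(N,\theta_a)/z\big)\qquad\text{for every }a .$$

Under $g$, the rewards of arm $b$ have a common marginal distribution $Q_b$. (If $N_b=0$, take any $Q_b$.) The divergence from a product measure is at least the sum of the divergences of the marginals, so $I_N(Q,\theta_a)\le D(g\|f_{\theta_a}^N)$. Thus $z\le c_a(N,\theta_a)e^{-I_N(Q,\theta_a)}$ for every $a$. □

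The passage to marginals in part (b) follows Csiszár [7]. The asymptotic exponent of such integrals is studied in [20].

The last two lemmas let us combine decisions made for different tuples. The first plays the part that tournaments of pairwise tests play in estimation [3].

**Lemma 4** *Suppose that every tuple is declared to support at least one arm. Then there is an arm $a$ such that every $\theta\in S_a$ is the $a$-th entry of some tuple that supports $a$.*

**Proof.** Otherwise, choose for each $a$ a configuration $\theta_a\in S_a$ that is not the $a$-th entry of any tuple supporting $a$. Then $(\theta_1,\dots,\theta_K)$ supports no arm, a contradiction. □

**Lemma 5** *Let $\mathcal A$ be a countable class of sets, each of probability at most $p$. Suppose that each is an intersection of $K-1$ members of a fixed class of Vapnik-Chervonenkis dimension at most $d$. Let $k\ge2dK\log_2(2K)$ be an integer. Then the probability that some $A\in\mathcal A$ contains at least $k$ out of $Kk$ i.i.d. points is at most $(2000Kp)^{k/2}$.*

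**Proof.** We use symmetrization with a long second sample, as in [8]. We may assume that $0<Kp<1/2000$. Put $v=dK$ and $s=\lceil k/p\rceil\le2k/p$. By Sauer's lemma, the number of subsets that $\mathcal A$ cuts out of $s$ points is at most

$$(es/d)^v\le(ek/v)^v(2K/p)^v\le e^k(2K/p)^v .$$

Draw $s$ i.i.d. points, and let $q$ be the probability that some $A\in\mathcal A$ contains the first $k$ of them. On this event take the first such $A$. The conditional expected number of other points in $A$ is at most $(s-k)p\le k$. By Markov's inequality, with probability at least $q/2$ some $A\in\mathcal A$ contains the first $k$ points and at most $3k$ points in all.

Now permute the $s$ points at random. A fixed subset of size at most $3k$ contains the first $k$ points with probability at most $(3k/s)^k\le(3p)^k$. Hence $q\le2e^k(2K/p)^v(3p)^k$.

There are at most $(eK)^k$ ways to choose $k$ points out of $Kk$. The probability in the lemma is therefore at most

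$$2(2K^2)^v(3e^2)^k(Kp)^{k-v}\le(6e^2)^k(Kp)^{k/2},$$

where we used $2(2K^2)^v\le(2K)^{2v}\le2^k$ and $v\le k/2$. Finally, $36e^4<2000$. □

## 4 Proofs of Theorems 1–4

**Proof of Theorem 1.** The lower bound follows from Lemma 1.

For the upper bound, note that $\Gamma_1>0$, because every $S_a$ is nonempty. For each design $N'$ we may therefore fix a selector with worst-case risk at most $2\Gamma_{|N'|+1}$.

Let $N$ be dyadic, and put $k=k(N)$, $L=Kk$ and $N'=\lfloor N/L\rfloor$. From the sample of design $N$ form $L$ disjoint samples of design $N'$. Apply the fixed selector to each of them, with independent randomizations. Let $\psi_N$ be an arm that receives the most votes. It receives at least $k$ of them. This construction does not involve $n$.

Suppose that $|N|<n$, $\Gamma_n<\infty$ and $\theta\in S_a$. By (6), each vote goes to $a$ with probability at most $2L\Gamma_n/c_a(N,\theta)$. The votes are independent, and $\binom{Kk}{k}\le(eK)^k$, so

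$$P_\theta\{\psi_N=a\}\le\left(\frac{2eKL\Gamma_n}{c_a(N,\theta)}\right)^{k}.$$

By (4), $L\le\frac52K^2\ell_n$. Thus condition (b) of Lemma 2 holds with $\rho=10eK^3\ell_n\Gamma_n$. The doubling rule therefore has regret at most $40eK^4\ell_n\Gamma_n\le110K^4\ell_n\Gamma_n$. It begins at most $\log_2(2n)$ batches on each arm by time $n$, which bounds the number of changes. □

**Proof of Theorem 2.** Fix a tuple, a design with $|N|<n$, and $Q$. Given any rule, apply Lemma 1 to the design $\lfloor N/K\rfloor$, and then Lemma 3(a). On some member of the tuple, the regret is at least $1/(eK^2)$ times the minimum in (1). This proves that $R_n^{(K)}\ge G_n/(eK^2)$. The inequality $R_n^{(K)}\le R_n^*$ is clear.

For the upper bound we may assume that $G_n<\infty$. We may also assume that $S$ is countable. Indeed, $S$ is separable for the $L_1$ distance between densities together with the Euclidean distance between losses, and the regret of any rule at time $n$ is continuous for this metric. Passing to a dense subfamily does not increase $d$ or $G_n$.

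Let $N$ be dyadic with $|N|<n$, and put

$$k=2k(N)+\lceil2dK\log_2(2K)\rceil,\qquad L=Kk,\qquad N'=\lfloor N/L\rfloor .$$

For a tuple $t=(\theta_1,\dots,\theta_K)$, let $A_a(t)$ be the set of samples $x$ of design $N'$ such that

$$c_a(N',\theta_a)f_{\theta_a}^{N'}(x)\le c_b(N',\theta_b)f_{\theta_b}^{N'}(x)\qquad\text{for all }b\ne a .$$

These $K$ sets cover the sample space, and each is an intersection of $K-1$ sets of the form (2). By Lemma 3(b) and (6),

$$P_{\theta_a}(A_a(t))\le\frac{G_n}{c_a(N',\theta_a)}\le\frac{LG_n}{c_a(N,\theta_a)}. \tag{7}$$

Form $L$ disjoint samples of design $N'$. Say that $t$ supports $a$ if at least $k$ of them lie in $A_a(t)$. Every tuple supports some arm. Let $\psi_N$ be the smallest arm with the property in Lemma 4.

Suppose that the true configuration $\theta$ lies in $S_a$ and that $\psi_N=a$. Then some set of the class $\{A_a(t):\theta_a=\theta\}$ contains at least $k$ of the $L$ samples. By (7), Lemma 5, and the inequality $k/2\ge k(N)$,

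$$P_\theta\{\psi_N=a\}\le\min\left\{1,\frac{2000KLG_n}{c_a(N,\theta)}\right\}^{k/2}\le\left(\frac{2000KLG_n}{c_a(N,\theta)}\right)^{k(N)} .$$

Since $L\le CK^2(\ell_n+d\log K)$, Lemma 2 completes the proof. □

**Proof of Theorem 3.** Let $\rho_0>0$. Suppose that for every tuple $t=(\theta_1,\dots,\theta_K)$ there is a rule $\Phi_t$ with

$$\Delta_a(\theta_a)E_{\theta_a}T_a(n)\le\rho_0\qquad\text{for all }a. \tag{8}$$

We claim that $R_n^*\le33K^4(\log_2M)\rho_0$. This gives the first statement, since (8) can be achieved for every $\rho_0>R_n^{(K)}$.

Put $k=\lceil K\log_2M\rceil\ge2$ and $L=Kk$. Split the rewards of each arm into $L$ streams, where stream $i$ contains the rewards numbered $i,i+L,i+2L,\dots$. For each $t$ and $i$, imagine a copy of $\Phi_t$ run on the $i$-th streams, with its own randomization. Let $T_a^{t,i}$ be its pull counts at time $n$.

For a dyadic design with $|N|<n$, each copy casts the vote given by Lemma 1 for the design $\lfloor N/L\rfloor$. These votes can be computed from the sample of design $N$. Say that $t$ supports $a$ if at least $k$ of its copies vote for $a$, and choose $\psi_N$ by Lemma 4.

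Let $\theta\in S_a$ be the true configuration. By Lemma 1 and (6), a copy that votes for $a$ at $N$ has $\Delta_a(\theta)T_a^{t,i}\ge c_a(N,\theta)/L$. So if $W_a\ge x>0$, then some tuple with $\theta_a=\theta$ has $k$ copies for which $\Delta_a(\theta)T_a^{t,i}\ge x/L$. This event does not refer to $N$, so no union over designs is needed. By (8) and Markov's inequality,

$$P_\theta\{W_a\ge x\}\le M^{K-1}\left(\frac{eKL\rho_0}{x}\right)^k\le\left(\frac{2eKL\rho_0}{x}\right)^k .$$

By Lemma 2(a), the regret is at most $8eK^3k\rho_0\le33K^4(\log_2M)\rho_0$, as claimed.

For the second statement, the lower bound is in Theorem 2. For the upper bound we establish (8) with $K=2$ and $\rho_0=48G_n$. Fix a tuple and write $\Delta_b=\Delta_b(\theta_b)$. Put $h=\lfloor(n-1)/2\rfloor$, so that $2h<n\le2(h+1)$.

For an integer $s\ge1$ and $\epsilon\le1/4$, an *$(s,\epsilon)$-run* of arm $b$ is a procedure that pulls only arm $b$ and has two properties:

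- under $\theta_b$, its length truncated at $n$ has mean at most $2s$;
- under the other configuration of the tuple, it ends with probability at most $4\epsilon/3$.

If $s>h$, a run that never ends qualifies. Such a run also exists if there is a test on $s$ rewards that rejects with probability at least $3/4$ under $\theta_b$, and at most $\epsilon$ under the other configuration. Indeed, repeat the test until the rejections outnumber the acceptances. By the gambler's ruin formulas, this takes at most two tests on average in the first case, and it happens with probability at most $\epsilon/(1-\epsilon)$ in the second.

Let $g_{1,b}^s$ and $g_{2,b}^s$ be the densities of $s$ rewards of arm $b$ under $\theta_1$ and $\theta_2$. Let $n_b$ be the largest $s\in\{0,\dots,h\}$ with $\int\min(g_{1,b}^s,g_{2,b}^s)\ge1/4$, where the integral equals 1 for $s=0$. Arm $b$ has an $(n_b+1,1/4)$-run: either $n_b=h$, or the likelihood ratio test on $n_b+1$ rewards has both errors below $1/4$.

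Put $w_b=(n_b+1)\Delta_b$. Since $\min(xy,x'y')\ge\min(x,x')\min(y,y')$ for nonnegative numbers, Lemma 3(b) for the design $(n_1,n_2)$ gives $\min(w_1,w_2)\le16G_n$. By symmetry we may assume that $w_1\le16G_n$. We show that arm 1 has an $(s,\epsilon)$-run with

$$s\Delta_1\le16G_n,\qquad \epsilon w_2\le4G_n. \tag{9}$$

If $w_2\le16G_n$, take $s=n_1+1$ and $\epsilon=1/4$. Otherwise take $s=\lfloor16G_n/\Delta_1\rfloor\ge1$ and $\epsilon=4G_n/w_2<1/4$. Only the case $s\le h$ needs an argument. Lemma 3(b) for the design $(s,n_2)$ then gives

$$\int\min\big((s+1)\Delta_1g_{1,1}^s,\ w_2g_{2,1}^s\big)\le4G_n .$$

Reject when the second term is the smaller. This test accepts with probability at most $1/4$ under $\theta_1$, and rejects with probability at most $\epsilon$ under $\theta_2$, as required.

Now alternate these runs of arm 1 with $(n_2+1,1/4)$-runs of arm 2, starting with arm 1. Under $\theta_1$, the expected number of runs of arm 1 is at most $3/2$. Under $\theta_2$, the expected number of runs of arm 2 is at most $2\epsilon$. By (9),

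$$\Delta_1E_{\theta_1}T_1(n)\le3s\Delta_1\le48G_n,\qquad \Delta_2E_{\theta_2}T_2(n)\le4\epsilon w_2\le16G_n .$$

This is (8), and the theorem is proved. □

**Proof of Theorem 4.** Pinsker's inequality and comparison with the $\chi^2$ divergence give

$$8\delta^2\le D(U_\delta\|U)\le18\delta^2+6\delta^4\le20\delta^2. \tag{10}$$

We first bound $\Gamma_n$. For a design $N$, let $Y_b$ be the number of rewards of arm $b$ that equal $1/2$. Put $Z_b=(N_b/3-Y_b)/\sqrt{N_b}$, with $Z_b=0$ if $N_b=0$, and select an arm with the smaller $Z_b$. Let $a$ be the arm with distribution $U_\delta$, and let $b$ be the other arm. If $N_a=0$, the risk is at most $\delta^2$. Otherwise $Z_a-Z_b$ has mean $2\delta\sqrt{N_a}$ and variance at most $1/2$. By Chebyshev's inequality, the risk is at most $(N_a+1)/(8N_a)\le1/4$.

Next we bound $R_n^{(2)}$. It suffices to consider a pair $(U_\delta,U)$, $(U,U_{\delta'})$, since a pair with a common best arm has minimax regret zero. Let $\Lambda_1$ be the log-likelihood ratio of $U_\delta$ against $U$ for the rewards seen on arm 1. Define $\Lambda_2$ for arm 2 in the same way, using $\delta'$. In the spirit of Feldman [11], always pull an arm with the smaller $\Lambda_b$.

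Under the first configuration, $e^{\Lambda_2}$ is a martingale along the rewards of arm 2. So the supremum $V$ of $\Lambda_2$ satisfies $P\{V\ge x\}\le e^{-x}$, and $EV\le1$. Arm 1 is never pulled after $\Lambda_1$ exceeds $V$. The increments of $\Lambda_1$ are independent of $V$, are at most 1, and have mean at least $8\delta^2$. Wald's identity gives $ET_1(n)\le(EV+1)/(8\delta^2)$, so the regret is at most $1/4$. The second configuration is symmetric. Hence $R_n^{(2)}\le1/4$, and $G_n\le e$ by Theorem 2.

The lower bound adapts Farrell's argument for sequential tests [10]. Suppose that a rule has regret at most $R$ on $S$, where $R\ge1$. Write $T=T_1(n)$, and let $P_0$ denote probability when both arms have distribution $U$. The two arms cannot both be pulled fewer than $n/2$ times. By the symmetry of $S$, we may therefore assume that $P_0\{T<n/2\}\le1/2$.

Put $\beta=2560R$, $\delta_j^2=\beta^{-j}$ and $s_j=4R\beta^j$. For $j\ge1$, let $P_j$ denote probability under $(U_{\delta_j},U)$. Let $m\ge1$ satisfy $s_m<n/2$, and consider the disjoint events

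$$E_j=\{s_{j-1}<T\le s_j\},\qquad j=1,\dots,m .$$

By Markov's inequality, $P_j\{T>s_j\}\le1/4$. The event $\{T\le s\}$ is determined by the first $\lfloor s\rfloor$ rewards of arm 1, the rewards of arm 2, and the randomization. So Pinsker's inequality and (10) give

$$P_j\{T\le s_{j-1}\}\le P_0\{T\le s_{j-1}\}+\sqrt{10\delta_j^2s_{j-1}}\le\tfrac12+\tfrac18 .$$

Thus $P_j(E_j)\ge1/8$. On the data that determine $E_j$, the divergence of $P_j$ from $P_0$ is at most $20\delta_j^2s_j=80R$. By (5), $P_0(E_j)\ge e^{-1-640R}/8$. Since the events are disjoint,

$$m\le8e^{1+640R}. \tag{11}$$

Take the largest admissible $m$, or $m=0$ if there is none. Then $n\le2s_{m+1}\le\beta^{m+2}$, so (11) gives $\log\log n\le CR$. Hence $R_n^*\ge c\log\log n$ for all large $n$.

Finally, (11) used only the $2m$ configurations with $\delta\in\{\delta_1,\dots,\delta_m\}$. Fix $R\ge1$, and let $m$ be the smallest integer that violates (11). For $n>2s_m$, these $M=2m$ configurations have minimax regret at least $R\ge c\log M$, and the proof is complete. □
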